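\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,microtype}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\id}{\mathrm{id}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ph}{\operatorname{ph}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Lcal}{\mathcal L}
\newcommand{\Ocal}{\mathcal O}
\newcommand{\one}{\mathbf 1}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}}

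\begin{document}

\begin{frontmatter}
\title{Complex solutions determine the level of the polarization hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the level at which the stronger polarization hierarchy of Pl\'avala, Ligthart and Gross rejects an infeasible problem over polytopes. For every instance, this level lies between $\pi/(4\theta)$ and $C/\theta$, where $\theta$ is the smallest phase of a complex solution and $C$ depends only on the polytopes. The proof extends a degree bound of Poincar\'e and Curtiss, on multiples with nonnegative coefficients, from one variable to arbitrary polynomial ideals. As an application, for $k\le3$ a single level decides whether a matrix of a given size has nonnegative rank at most $k$. This fails for every $k\ge4$.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}
Let $K_A$ and $K_B$ be polytopes and let $f:K_A\times K_B\to V$ be separately affine. The polarization hierarchies of~\cite{PLG} are sequences of linear programs that test whether
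\[
\Fcal=\{(a,b)\in K_A\times K_B:f(a,b)=0\}
\]
is empty. We study the stronger of the two, \cite[Eq.~(29)]{PLG}, and write $n_*(f)$ for its first infeasible level. Zeiss~\cite[Cor.~5.6]{Zeiss} completed the proof that $n_*(f)$ is finite whenever $\Fcal=\varnothing$. That proof uses compactness and leaves the size of $n_*(f)$ open \cite[Rem.~5.5(b)]{Zeiss}. On the other hand, the third level is already very accurate for the nonnegative rank problem solved numerically in~\cite{PLG}.

The quantity that governs $n_*(f)$ cannot be seen on $K_A\times K_B$. Extend $f$, and the affine functions that define the facets, to complex pairs $(a,b)$. The \emph{phase} of such a pair is the largest absolute value of the argument of a facet function at $a$ or $b$. The \emph{phase gap} $\theta(f)$ is the infimum of the phases of the complex solutions of $f(a,b)=0$, truncated at $\pi/2$. Our main result is
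\begin{equation}\label{eq:main}
\frac{\pi}{4\,\theta(f)}\le n_*(f)\le\frac{C}{\theta(f)},
\end{equation}
where $C$ depends only on $K_A$ and $K_B$. The constraint may couple the two systems, and no regularity is assumed. In detail:
\begin{itemize}
\item The lower bound is elementary (Prop.~\ref{prop:lower}), and its constant is sharp (Ex.~\ref{ex:sharp}). The upper bound is Thm.~\ref{thm:level}.
\item Consider an ideal with generators of bounded degree in a fixed number of variables. If its zeros in the complex torus come within angle $\theta<\pi/2$ of the positive orthant, and no closer, then the least degree of a nonzero element with nonnegative coefficients has order $1/\theta$ (Thms.~\ref{thm:multiplier} and~\ref{thm:ideal}).
\item One level decides a family of problems if and only if its infeasible members have phase gaps bounded away from zero (Cor.~\ref{cor:finite}). For optimization by bisection, the complex solutions give the exact order of convergence of every instance (Cor.~\ref{cor:rate}).
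\item For $k\le3$ and every matrix size, one level decides nonnegative rank at most $k$ exactly. This covers the nested rectangles problem of~\cite{PLG}. For $k\ge4$, no level does so for square matrices of order $k+8$ (Thm.~\ref{thm:rank}).
\end{itemize}
We do not compute the constant $C$.

For local constraints, a related de Finetti hierarchy has error $O(n^{-1/2})$~\cite{ZKSP}. For coupled inequality constraints, completeness is proved in~\cite{Plavala}, without a rate. The degree bounds of~\cite{PR,HVZ} for linear-programming certificates involve a positivity margin and, in~\cite{HVZ}, a \L ojasiewicz exponent. Bounds of this kind diverge as the margin tends to zero, whereas $n_*(f)$ may stay bounded.

In one variable, Thm.~\ref{thm:ideal} goes back to Poincar\'e~\cite{Poincare} and Curtiss~\cite{Curtiss}; see~\cite{HR} for its optimality. That argument factors the polynomial into quadratics. In several variables, the \emph{existence} of multiples with nonnegative coefficients was studied in~\cite{MS,Handelman} and characterized for ideals by Einsiedler and Tuncel~\cite{ET}. We know of no earlier degree bound in several variables in terms of the phases of the zeros. Our proof compares a dual solution with a convex function at a point where their ratio is extremal. Related extremal arguments appear in the tropical Nullstellensatz~\cite{GP} and in argmax rounding~\cite{JWX}. The use of Chow forms to measure the distance to a variety is taken from transcendence theory~\cite{Philippon}.

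\section{Preliminaries}\label{sec:prelim}
As in~\cite{PLG,Zeiss}, $A(K)$ denotes the affine functions on $K$, $\one_K$ is the constant function $1$, and $K$ is viewed as a subset of $A(K)^*$. Let $h_1,\dots,h_r$ be nonzero generators of the cone of nonnegative affine functions on $K_A$, and let $h_{r+1},\dots,h_d$ be such generators for $K_B$. We call them \emph{facet functions}. Since $\one_K$ is interior to this cone, we can scale them so that
\[
h_1+\dots+h_r=\tfrac12\one_{K_A},\qquad h_{r+1}+\dots+h_d=\tfrac12\one_{K_B}.
\]
We identify $f$ with the corresponding linear map on $A(K_A)^*\otimes A(K_B)^*$.

\paragraph{The hierarchy}
For $n\ge1$, let $\Omega_n(f)$ consist of the tensors $y\in(A(K_A)^*)^{\otimes n}\otimes(A(K_B)^*)^{\otimes n}$ with the following properties:
\begin{enumerate}
\item[(i)] every product of $2n$ facet functions is nonnegative on $y$, and $\one_{K_A}^{\otimes n}\otimes\one_{K_B}^{\otimes n}$ takes the value $1$;
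\item[(ii)] $y$ is invariant under separate permutations of the $A$-factors and of the $B$-factors;
\item[(iii)] applying $f$ to the factors $A_1B_1$ and the identity to all other factors gives zero.
\end{enumerate}
Condition (i) says that $y$ lies in the maximal tensor product. Tracing out one pair of factors maps $\Omega_{n+1}(f)$ into $\Omega_n(f)$. Hence $\Omega_n(f)=\varnothing$ if and only if $n\ge n_*(f)$.

\paragraph{The phase gap}
For a complex vector or matrix $z$, let
\[
\ph(z)=\max_i|\arg z_i|\in[0,\pi],\qquad\arg0:=0.
\]
A \emph{complex pair} consists of $a\in A(K_A)^*\otimes\CC$ and $b\in A(K_B)^*\otimes\CC$ with $\one_{K_A}(a)=\one_{K_B}(b)=1$. It is determined by its coordinates
\begin{equation}\label{eq:coordinates}
z=\bigl(h_1(a),\dots,h_r(a),h_{r+1}(b),\dots,h_d(b)\bigr),\qquad\textstyle\sum_iz_i=1.
\end{equation}
We put $\ph(a,b)=\ph(z)$ and
\[
\theta(f)=\min\Bigl\{\frac\pi2,\ \inf\{\ph(a,b):(a,b)\text{ is a complex pair with }f(a,b)=0\}\Bigr\}.
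\]
Sectors of half-angle less than $\pi/2$ are convex cones, so $\theta(f)$ does not depend on the choice of generators. By~\eqref{eq:coordinates}, the pairs of phase at most $\pi/4$ form a compact set. Therefore $\theta(f)=0$ if and only if $\Fcal\ne\varnothing$.

The letter $C$ denotes positive constants that may change from line to line. We write $s\asymp t$ if $C^{-1}t\le s\le Ct$.

\section{Complex solutions delay the hierarchy}\label{sec:lower}
The real part of a tensor power of a complex solution passes the low levels of the hierarchy.

\begin{proposition}\label{prop:lower}
For every $f$, we have $n_*(f)\ge\pi/(4\theta(f))$.
\end{proposition}

\begin{proof}
Let $(a,b)$ be a complex solution with $2n\ph(a,b)\le\pi/2$, and put
\[
y=\Re\bigl(a^{\otimes n}\otimes b^{\otimes n}\bigr).
\]
A product of $2n$ coordinates of $(a,b)$ has nonnegative real part, which gives (i). Conditions (ii) and (iii) are real linear equations satisfied by $a^{\otimes n}\otimes b^{\otimes n}$. Thus $y\in\Omega_n(f)$. Such a solution exists whenever $1\le n<\pi/(4\theta(f))$.
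\end{proof}

\begin{example}\label{ex:sharp}
Let $K_A=K_B=[-1,1]$ and $f(a,b)=(a-b,\ ab+u^2)$, where $0<u\le1$. The complex solutions are $a=b=\pm iu$, so $\theta=\arctan u$.

Let $y\in\Omega_n(f)$. By the first constraint, the value of $a^jb^k$ on $y$ depends only on $j+k$. Thus $y$ is a functional on polynomials of degree at most $2n$ in one variable $\zeta$. By the second constraint, it evaluates even polynomials at $\zeta=iu$. Applying it to
\[
(1+\zeta)^{n+j}(1-\zeta)^{n-j}+(1+\zeta)^{n-j}(1-\zeta)^{n+j}
\]
gives $\cos(2j\theta)\ge0$ for $0\le j\le n$, and hence $2n\theta\le\pi/2$. It follows that $n_*(f)=\lfloor\pi/(4\theta)\rfloor+1$.
\end{example}

\section{Multiples with nonnegative coefficients}\label{sec:multiples}
To prove the converse of Prop.~\ref{prop:lower}, we must turn a zero-free sector into a polynomial with nonnegative coefficients. We first treat a single polynomial $F$ and then pass to ideals. The argument needs a convex function whose curvature exceeds that of $\log F$ in logarithmic coordinates.

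\subsection{A convex majorant for the Hessian}
\emph{Definable} means definable in the real exponential field, which is o-minimal~\cite{Wilkie}. We use $C^k$ cell decomposition~\cite{vdD} and the following refinement. A \emph{regular $M$-cell} in $\R^d$ is defined inductively as a set
\[
U=\{(x',x_d):x'\in U',\ \sigma_-(x')<x_d<\sigma_+(x')\},
\]
where $U'\subset\R^{d-1}$ is a regular $M$-cell and each of $\sigma_-<\sigma_+$ is either identically infinite, or definable and locally Lipschitz with partial derivatives bounded by $M$. By Paw\l ucki's theorem~\cite{Pawlucki}, there is $M=M(d)$ such that every open definable set is, up to a set of lower dimension, a finite disjoint union of sets that become regular $M$-cells after permutations of the coordinates. The theorem holds for o-minimal structures over any real closed field. By the compactness theorem of logic, it therefore holds uniformly in definable families.

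Any two points of a regular $M$-cell are joined inside it by a path of length at most $C$ times their distance. A definable $C^1$ function with bounded gradient on an open set is thus Lipschitz on each cell. From each cell it extends, by McShane's formula, to a definable Lipschitz function on $\R^d$.

The next proposition is only a tool here, and we claim no priority for it. We include a proof because we need constants that are global and uniform.

\begin{proposition}\label{prop:convex}
For every definable family of $1$-Lipschitz functions $g:\R^d\to\R$ there is $C$ with the following property. For each member $g$ there is a convex $C$-Lipschitz function $\Lambda$ such that $\Lambda+g$ and $\Lambda-g$ are convex.
\end{proposition}

\begin{proof}
All sets and functions given below range over definable families, and all bounds are uniform over these families. The functions $\Lambda$ need not be definable.

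Write $D^2$ for the distributional Hessian. Call a measure $\nu$ with values in the symmetric matrices \emph{dominated} if $-D^2\Lambda\preceq\nu\preceq D^2\Lambda$ for a convex $\Lambda$ with bounded Lipschitz constant. A matrix field on an open set is extended by zero and regarded as a density. Domination is preserved by finite sums, by multiplication with bounded Borel functions, and by regarding a field on $\R^{d-1}$ as a field on $\R^d$. It is also preserved by integration over a parameter in a bounded interval. Indeed, the measures dominated with a given constant form a convex set, which is vaguely closed by the Arzel\`a--Ascoli theorem.

We show by induction on $d$ that the following are dominated:
\begin{enumerate}
\item[(a)] $\nu_\Gamma=\mathbf n\otimes\mathbf n\,\mathcal H^{d-1}|_\Gamma$, for a definable $C^1$ hypersurface $\Gamma$ with unit normal $\mathbf n$;
\item[(b)] $\nabla b\otimes\nabla b/|\nabla b|$, for a bounded definable $C^1$ function $b$ on an open set;
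\item[(c)] $\nabla^2g$, for a definable $C^2$ function $g$ with bounded gradient on an open set;
\item[(d)] $D^2g$, for a definable Lipschitz function $g$ on $\R^d$.
\end{enumerate}
Statement (d) is the proposition. There is nothing to prove for $d=0$.

\step{(a):} Up to an $\mathcal H^{d-1}$-null set, $\Gamma$ is a finite union of graphs of $C^2$ functions with bounded gradient over open subsets of coordinate hyperplanes. We may consider one graph $x_d=c(x')$ and assume that $c$ extends to a definable Lipschitz function on $\R^{d-1}$. By (d) in dimension $d-1$, there is a Lipschitz $\Lambda'$ with $\Lambda'\pm c$ convex. Then
\[
\Lambda(x)=\Lambda'(x')+|x_d-c(x')|=\max\{\Lambda'-c+x_d,\ \Lambda'+c-x_d\}
\]
is convex, and the restriction of $D^2\Lambda$ to the graph is at least $2\nu_\Gamma$.

\step{(b):} By the coarea formula, this field equals $\int\nu_{\Gamma_a}\,da$, where $\Gamma_a=\{b=a,\ \nabla b\ne0\}$. Now apply (a).

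\step{(c):} Let $Q=\nabla^2g$. For every nonzero symmetric matrix there is an orthonormal basis in which no diagonal entry vanishes. By compactness, finitely many bases suffice to ensure $\|Q\|\le C\min_i|Q_{ii}|$ in one of them. Discard the set where $Q=0$, partition the rest according to the basis, and apply Paw\l ucki's theorem in each basis. We may then assume that $g$ is $C^3$ on a regular $M$-cell $U$ and that $0<\|Q\|\le C|Q_{dd}|$ there. One of the functions $(\sigma_-+\sigma_+)/2$, $\sigma_-+1$, $\sigma_+-1$, $0$ has bounded gradient and has its graph in $U$. Call it $\sigma$. After removing a null set from $U'$, it is $C^2$.

The bounded function $b=\partial_dg$ is strictly monotone in $x_d$. Write $x_d=c(x',a)$ for the solution of $b(x',x_d)=a$, and $\nabla'$ for differentiation in $x'$. Then $\nabla'c=-\nabla'b/Q_{dd}$ is bounded. The partial Legendre transform $h(x',a)=g(x',c)-ac$ satisfies $\partial_ah=-c$ and $\nabla'h=(\nabla'g)(x',c)$. Hence $\Sigma=\nabla'^2h$ is the Schur complement of $Q_{dd}$ in $Q$, and $\partial_a\Sigma=-\nabla'^2c$. With $b_0(x')=b(x',\sigma(x'))$, this gives
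\begin{equation}\label{eq:schur}
Q(x)=\frac{\nabla b\otimes\nabla b}{Q_{dd}}+\Sigma(x',b_0(x'))-\int_{b_0(x')}^{b(x)}\nabla'^2c(x',a)\,da.
\end{equation}
The first term is dominated by (b), since $|\nabla b|\le C|Q_{dd}|$. For each $a$, the field $\nabla'^2c(\cdot,a)$ is dominated by (c) in dimension $d-1$. Multiplying it by the signed indicator of the set of $x\in U$ for which $a$ lies between $b_0(x')$ and $b(x)$, and integrating over $a$, shows that the last term is dominated. Finally, the chain rule for $g_0(x')=g(x',\sigma(x'))$ gives
\[
\Sigma(x',b_0)=\nabla^2g_0-b_0\nabla^2\sigma-\frac{\nabla b_0\otimes\nabla b_0}{Q_{dd}(x',\sigma)}.
\]
Here $\nabla g_0$ and $\nabla\sigma$ are bounded and $|\nabla b_0|\le C|Q_{dd}(x',\sigma)|$. Thus (b) and (c) in dimension $d-1$ cover the middle term of~\eqref{eq:schur}.

\step{(d):} The partial derivatives of $g$ are bounded and definable, so their variation along coordinate lines is uniformly bounded. Hence $\nabla g$ has locally bounded variation. It is $C^1$ outside finitely many definable $C^1$ manifolds of dimension less than $d$. By \cite[Lem.~3.76, Thm.~3.77]{AFP}, the singular part of $D^2g$ consists of the jumps of $\nabla g$ across the hypersurfaces $\Gamma$ among them. Since $D^2g$ is symmetric, each jump term is a bounded function times $\nu_\Gamma$. Now apply (a) and (c).
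\end{proof}

\subsection{A single polynomial}
For $x\in\R^d$, write $e^x=(e^{x_1},\dots,e^{x_d})$. In the rest of this section, constants depend only on $d$ and on a degree bound $D\ge1$.

\begin{theorem}\label{thm:multiplier}
Let $F\in\R[z_1,\dots,z_d]$ have degree at most $D$ and be positive on $(0,\infty)^d$. Suppose that $L\ge1$ and
\begin{equation}\label{eq:gradient}
|\nabla_x\log F(e^x)|\le L\qquad(x\in\R^d).
\end{equation}
Then there is a polynomial $H\ne0$ of degree at most $CL$ such that $H$ and $HF$ have nonnegative coefficients.
\end{theorem}

If no such $H$ exists, duality gives a positive sequence on which the difference operator associated with $F$ is negative. We find a place where, after a suitable averaging, this operator acts almost as a positive scalar.

\begin{proof}
Write $\Phi(x)=F(e^x)=\sum_\gamma c_\gamma e^{\gamma\cdot x}$ with all $c_\gamma\ne0$. We use a large constant $\kappa=\kappa(d,D)$, chosen at the end; the constants $C$ and $O(\cdot)$ in this proof do not depend on it. We may assume that $L$ is large in terms of $\kappa$.

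\step{Step 1: the test function.}
Apply Prop.~\ref{prop:convex} to the family of all functions $L^{-1}\log\Phi$ satisfying the hypothesis. It gives a convex $CL$-Lipschitz function $\Lambda_0$ with $\Lambda_0\pm\log\Phi$ convex. Put
\[
T=(D+d+1)\log L,\qquad\lambda_\gamma(x)=\log|c_\gamma|+\gamma\cdot x.
\]
Let $\rho$ be an even $C^1$ function with $\rho''=1$ on $[-T-1,T+1]$ and $\rho''=0$ elsewhere. The function
\begin{equation}\label{eq:Lambda}
\Lambda(x)=\kappa\Lambda_0(x)+L^{1/2}\sum_{\gamma,\gamma'}\rho\bigl(\lambda_\gamma(x)-\lambda_{\gamma'}(x)\bigr)+d\,|x|
\end{equation}
is convex and $N$-Lipschitz with $N\le C\kappa L$. Let $\Lambda^*$ be its Legendre transform and $\Ocal$ the interior of the domain of $\Lambda^*$. Then $\Ocal$ lies in the ball of radius $N$ about $0$. Because of the last term in~\eqref{eq:Lambda}, it contains an open ball of radius $d$, and hence a point of $\Z^d$.

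It suffices to find a Laurent polynomial $H$ with exponents $|\alpha|\le N+D$ and multiply it by a monomial. Suppose that none exists. Then the convex hull of the corresponding $z^\alpha F$ is disjoint from the cone of Laurent polynomials with nonnegative coefficients. Separation gives $u:\Z^d\to[0,\infty)$ with
\begin{equation}\label{eq:dual}
\sum_\gamma c_\gamma\,u(\alpha+\gamma)<0\qquad(|\alpha|\le N+D).
\end{equation}
After adding a small constant, $u$ is strictly positive.

\step{Step 2: the choice of a point.}
Let $\mu$ be the finite measure on $\Ocal\cap\Z^d$ with weights $u(\alpha)e^{-\Lambda^*(\alpha)}$. For $\xi\in\Ocal$, define the symmetric convex body
\[
S(\xi)=\{\beta:\Lambda^*(\xi+\beta)+\Lambda^*(\xi-\beta)\le2\Lambda^*(\xi)+1\}.
\]
Put $c_0=1/(8\sqrt d)$ and $m=\sup_{\xi\in\Ocal}\mu(\xi+c_0S(\xi))>0$. Every atom of $\mu$ has mass at most $m$. Fix $\xi$ with $\mu(\xi+c_0S(\xi))\ge m/2$, write $S=S(\xi)$, and fix a subgradient $x$ of $\Lambda^*$ at $\xi$. The functions
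\[
\varphi(\beta)=\Lambda^*(\xi+\beta)-\Lambda^*(\xi)-x\cdot\beta,\qquad
\psi(y)=\Lambda(x+y)-\Lambda(x)-\xi\cdot y
\]
are nonnegative, vanish at $0$, and are Legendre transforms of each other. Moreover, $\varphi\le1$ on $S$.

For $\beta_1,\beta\in S/2$ we have $\varphi(\beta_1+\beta)+\varphi(\beta_1-\beta)-2\varphi(\beta_1)\le2$. The left side is convex in $\beta$ and vanishes at $\beta=0$, so $S(\xi+\beta_1)\supseteq S/4$. The set $S/2$ is covered by at most $C$ translates of $c_0S/4$ with centres in $S/2$. Therefore
\begin{equation}\label{eq:doubling}
\mu(\xi+S/2)\le Cm.
\end{equation}

By John's theorem, there is a Euclidean norm $\|\cdot\|$ whose unit ball $E$ satisfies $E\subseteq S\subseteq\sqrt d\,E$. Let $B=\{y:\psi(y)\le1\}$. Fenchel's inequality gives
\begin{equation}\label{eq:polar}
|\beta\cdot y|\le2\qquad(\beta\in S,\ y\in B).
\end{equation}
Conversely, suppose that $|\beta\cdot y|\le1$ on $B$. For $y\notin B$, convexity gives $y/\psi(y)\in B$ and thus $|\beta\cdot y|\le\psi(y)$. Hence $\varphi(\pm\beta)\le1$, so that $\beta/2\in S$ and $\|\beta\|\le2\sqrt d$. In the norm dual to $\|\cdot\|$, the convex set $B\ni0$ therefore lies in the ball of radius $2$ and has width at least $1/(2\sqrt d)$ in every direction. In particular, it contains a ball of radius $1/C$.

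\step{Step 3: major and minor terms.}
Let $\gamma_0$ maximize $\lambda_\gamma(x)$, and put
\[
b_\gamma=\frac{c_\gamma e^{\gamma\cdot x}}{\Phi(x)},\qquad\delta_\gamma=\gamma-\gamma_0,\qquad t_\gamma=\lambda_{\gamma_0}(x)-\lambda_\gamma(x)\ge0.
\]
By~\eqref{eq:gradient}, the polynomial $\sum_\gamma b_\gamma z^\gamma$ is bounded by $C$ on $[1,1+1/L]^d$. Its coefficients are thus at most $CL^D$ in absolute value, and so
\begin{equation}\label{eq:coeff}
|b_\gamma|=|b_{\gamma_0}|e^{-t_\gamma}\le CL^De^{-t_\gamma}.
\end{equation}
If $g$ is differentiable and $\Lambda-g$ is convex, then $\xi-\nabla g(x)$ is a subgradient of $\Lambda-g$ at $x$. Hence
\begin{equation}\label{eq:bregman}
\psi(y)\ge g(x+y)-g(x)-\nabla g(x)\cdot y.
\end{equation}
We apply this to $g=L^{1/2}\rho(\lambda_\gamma-\lambda_{\gamma_0})$ and write $s=\delta_\gamma\cdot y$.

Call $\gamma$ \emph{major} if $t_\gamma\le T$. In this case $\psi(y)\ge L^{1/2}s^2/2$ for $|s|\le1$, and $\psi(y)\ge L^{1/2}(|s|-\frac12)$ for $|s|\ge1$. Taking Legendre transforms gives $\varphi(\pm L^{1/4}\delta_\gamma)\le\frac12$. Thus
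\begin{equation}\label{eq:major}
\delta_\gamma\in L^{-1/4}S\qquad(\gamma\text{ major}).
\end{equation}
Call $\gamma$ \emph{minor} if $t_\gamma>T$. Since $\rho'(-T+1)-\rho'(-t_\gamma)\ge1$, we then have $\psi(y)\ge2\bigl(s-(t_\gamma-T+1)\bigr)$. In particular, $\varphi(2\delta_\gamma)\le2(t_\gamma-T+1)$. Together with the convexity of $\varphi$, these bounds give, for $\beta\in E/4$ and $y\in B$,
\begin{equation}\label{eq:minor}
\varphi(\delta_\gamma+\beta)\le t_\gamma-T+2,\qquad\delta_\gamma\cdot y\le t_\gamma-T+2\qquad(\gamma\text{ minor}).
\end{equation}
Also $\xi+\delta_\gamma+\beta\in\Ocal$, as it is the midpoint of $\xi+2\beta\in\Ocal$ and a point in the domain of $\Lambda^*$.

\step{Step 4: averaging.}
Let $\chi$ be a smooth function with $0\le\chi\le1$, equal to $1$ on $E/8$ and supported in $E/4$. We take it to be a fixed function in orthonormal coordinates for $\|\cdot\|$, and we measure derivatives in these coordinates. For $\alpha\in\Z^d$ and $\beta\in\R^d$, define
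\[
v(\alpha)=u(\alpha)e^{-\Lambda^*(\xi)-x\cdot(\alpha-\xi)},\qquad
w(\beta)=\sum_{\alpha\in\Z^d}v(\alpha)\,\chi(\alpha-\xi-\beta).
\]
For $\alpha\in\Ocal$, the sum $\sum_\gamma b_\gamma v(\alpha+\delta_\gamma)$ is a positive multiple of the left side of~\eqref{eq:dual} at $\alpha-\gamma_0$. Summing against $\chi(\alpha-\xi)$ yields
\begin{equation}\label{eq:negative}
\sum_\gamma b_\gamma w(\delta_\gamma)\le0.
\end{equation}

On $\Ocal$ we have $v(\alpha)=\mu(\{\alpha\})e^{\varphi(\alpha-\xi)}$. Hence $w(0)\ge m/2$. Put $q=4D+4$. By~\eqref{eq:doubling}, all derivatives of $w$ of order at most $q$ are bounded by $Cm$ on $E/4$. For minor $\gamma$, \eqref{eq:coeff} and~\eqref{eq:minor} give
\[
|b_\gamma|\,w(\delta_\gamma)\le CL^De^{-T}\,|\Ocal\cap\Z^d|\,m\le C\kappa^dm/L.
\]
For major $\gamma$, we expand $w(\delta_\gamma)$ about $0$. By~\eqref{eq:coeff} and~\eqref{eq:major}, the remainder of order $q$ contributes at most $CL^DL^{-q/4}m=Cm/L$. Consequently,
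\begin{equation}\label{eq:symbol}
\sum_\gamma b_\gamma w(\delta_\gamma)=P(\nabla)w(0)+O(\kappa^dm/L),\qquad
P(y)=\sum_{\gamma\text{ major}}b_\gamma\sum_{j<q}\frac{(\delta_\gamma\cdot y)^j}{j!}.
\end{equation}

\step{Step 5: the polynomial $P$ is close to $1$.}
Let $y\in B$. By \eqref{eq:polar}, \eqref{eq:coeff}, \eqref{eq:major} and~\eqref{eq:minor},
\[
P(y)=\sum_\gamma b_\gamma e^{\delta_\gamma\cdot y}+O(1/L)=e^{-\gamma_0\cdot y}\,\frac{\Phi(x+y)}{\Phi(x)}+O(1/L).
\]
Apply~\eqref{eq:bregman} to $g=\pm\kappa\log\Phi$. With $a=\nabla\log\Phi(x)-\gamma_0$, we obtain
\[
P(y)=e^{a\cdot y}\bigl(1+O(1/\kappa)\bigr)+O(1/L)\qquad(y\in B).
\]
The points $jy/q$ with $0\le j\le q$ lie in $B$, and the $q$-th difference of $P$ along them vanishes. For $\sigma=e^{a\cdot y/q}$ and $L\ge\kappa$, this gives
\[
|1-\sigma|^q\le C\kappa^{-1}(1+\sigma)^q.
\]
For large $\kappa$, it follows that $\sigma=1+O(\kappa^{-1/q})$, and hence $P=1+O(\kappa^{-1/q})$ on $B$. By the last part of Step 2, all coefficients of $P-1$ in the dual orthonormal coordinates are $O(\kappa^{-1/q})$. Now~\eqref{eq:symbol} gives
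\[
\sum_\gamma b_\gamma w(\delta_\gamma)\ge m\bigl(\tfrac12-C\kappa^{-1/q}-C\kappa^d/L\bigr).
\]
Choosing first $\kappa$ and then $L$ large contradicts~\eqref{eq:negative}.
\end{proof}

\subsection{Ideals}
The sum of the squares of the generators of an ideal may have zeros much closer to the positive orthant than the ideal has. The Chow form provides a polynomial without this defect. Write $\CC^\times=\CC\setminus\{0\}$.

\begin{proposition}\label{prop:chow}
Let $Z\subseteq(\CC^\times)^d$ be the common zero set of real polynomials of degree at most $D$. Suppose that $\ph(z)\ge\theta$ on $Z$, where $0<\theta\le\pi/2$. Then there is a real Laurent polynomial $F$, with exponents bounded by $C$, that vanishes on $Z$, is positive on $(0,\infty)^d$, and satisfies~\eqref{eq:gradient} with $L=C/\theta$.
\end{proposition}

\begin{proof}
If $Z=\varnothing$, take $F=1$. Otherwise, by taking a product over $k$, it suffices to treat the union $Z_k$ of the $k$-dimensional components. Its projective closure $Y$ is invariant under conjugation and has degree at most $D^d$ by B\'ezout's inequality. Let $R(\ell_0,\dots,\ell_k)$ be the Chow form of $Y$ \cite[Ch.~3]{GKZ}, scaled to have real coefficients. It is a nonzero polynomial, homogeneous of degree $\deg Y$ in each of the linear forms $\ell_j$, and it vanishes exactly when they have a common zero on $Y$. If all arguments but $\ell_j$ are fixed, it is a scalar multiple of a product $\prod_\nu\ell_j(\xi_\nu)$ with $\xi_\nu\in Y$.

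We identify linear forms with affine functions on $\CC^d$. Put $r=\theta/2$. For $x\in(\CC^\times)^d$, let $R_x(a,c)$ be the value of $R$ at
\[
\ell_j(z)=a_j\cdot\zeta+rc_j,\qquad\zeta_i=z_i/x_i-1,
\]
where $a_j\in\CC^d$ and $c_j\in\CC$. Expand $R_x(a,0)=\sum_\mu F_\mu(x)a^\mu$. The $F_\mu$ are real Laurent polynomials with bounded exponents. They vanish on $Z_k$, since all $\ell_j$ vanish at $z=x$ when $c=0$. Let $F=\sum_\mu F_\mu^2$.

Now let $x\in(0,\infty)^d$. The polydisc $|\zeta|_\infty\le r$ consists of points of the torus with phase at most $\arcsin r<\theta$, so it does not meet $Y$. In homogeneous $\zeta$-coordinates, every point $(\xi^0:\xi')$ of $Y$ therefore satisfies $|\xi'|_1\ge r|\xi^0|$. For $|a_j|_\infty,|c_j|\le1$, it follows that
\[
\prod_\nu\bigl|a_j\cdot\xi_\nu'+rc_j\xi_\nu^0\bigr|\le\prod_\nu2|\xi_\nu'|_1\le C\max_{|\tilde a|_\infty\le1}\prod_\nu|\tilde a\cdot\xi_\nu'|.
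\]
The last inequality follows by compactness, because a product of nonzero linear forms is nonzero. Applying this for $j=0,\dots,k$ in turn gives
\begin{equation}\label{eq:chow}
\max_{|a|_\infty,|c|_\infty\le1}|R_x(a,c)|\le C\max_{|a|_\infty\le1}|R_x(a,0)|\le CF(x)^{1/2}.
\end{equation}
Since $R\ne0$, we have $F(x)>0$.

Let $\eta\in\CC^d$ with $|\eta|_\infty\le r/(2d)$, and write $xe^\eta=(x_ie^{\eta_i})_i$. Then $R_{xe^\eta}(a,0)=R_x(\tilde a,c)$, where
\[
\tilde a_{ji}=a_{ji}e^{-\eta_i},\qquad c_j=r^{-1}\sum_ia_{ji}(e^{-\eta_i}-1).
\]
If $|a|_\infty\le1$, then $|\tilde a|_\infty\le2$ and $|c|_\infty\le1$. Homogeneity and~\eqref{eq:chow} give $|F(xe^\eta)|\le CF(x)$. Cauchy's estimate in $\eta$ now yields~\eqref{eq:gradient} with $L=C/r$.
\end{proof}

\begin{theorem}\label{thm:ideal}
Let $I\subseteq\R[z_1,\dots,z_d]$ be generated by polynomials $g_1,\dots,g_s$ of degree at most $D$, and let
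\[
\theta=\min\Bigl\{\frac\pi2,\ \inf\{\ph(z):z\in(\CC^\times)^d,\ g_1(z)=\dots=g_s(z)=0\}\Bigr\}.
\]
\begin{enumerate}
\item[\upshape(i)] If $\theta>0$, there is a nonzero polynomial $P=\sum_jg_jq_j$ with nonnegative coefficients and $\deg q_j\le C/\theta$, where $C=C(d,D)$.
\item[\upshape(ii)] If $\theta<\pi/2$, every nonzero $P\in I$ with nonnegative coefficients satisfies $\theta\deg P\ge\pi/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $F$ from Prop.~\ref{prop:chow} and multiply it by a monomial of bounded degree, so that it becomes a polynomial divisible by $z_1\cdots z_d$. It then vanishes at every zero of $I$ in $\CC^d$. By the effective Nullstellensatz~\cite{Kollar}, $F^m=\sum_jg_j\tilde q_j$ with $m$ and all $\deg\tilde q_j$ bounded in terms of $d$ and $D$. The polynomial $F^m$ still satisfies~\eqref{eq:gradient} with $L=C/\theta$. Thm.~\ref{thm:multiplier} gives $P=HF^m$.

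(ii) If $z\in(\CC^\times)^d$ and $\ph(z)\deg P<\pi/2$, then every term of $P(z)$ has positive real part. Thus $z$ is not a zero of $I$.
\end{proof}

\section{The level of the hierarchy}\label{sec:level}
Thm.~\ref{thm:ideal} concerns zeros with no vanishing coordinate. An induction over the faces accounts for the others.

\begin{theorem}\label{thm:level}
There is a constant $C$, depending only on the number $d$ of facet functions, such that every $f$ with $\Fcal=\varnothing$ satisfies
\[
\frac{\pi}{4\,\theta(f)}\le n_*(f)\le\frac{C}{\theta(f)}.
\]
\end{theorem}

\begin{proof}
The lower bound is Prop.~\ref{prop:lower}. In the coordinates~\eqref{eq:coordinates}, the complex solutions are the common zeros of $1-\sum_iz_i$ and of real polynomials $g_j$ of degree at most $2$. The $g_j$ are the affine relations among $h_1,\dots,h_r$, those among $h_{r+1},\dots,h_d$, and the components of $f$, written as bilinear forms.

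Let $y\in\Omega_n(f)$. For a monomial $z^\alpha$ of degree at most $n$, define $\Lcal(z^\alpha)$ by applying each $h_i$ to $\alpha_i$ factors of $y$, and the unit functions to the remaining factors. By conditions (i)--(iii), this is well defined and its linear extension satisfies
\begin{equation}\label{eq:functional}
\begin{gathered}
\Lcal(1)=1,\qquad\Lcal(z^\alpha)\ge0,\\
\Lcal\bigl((1-\textstyle\sum_iz_i)q\bigr)=0\quad(\deg q\le n-1),\qquad\Lcal(g_jq)=0\quad(\deg q\le n-2).
\end{gathered}
\end{equation}
Call such an $\Lcal$ a functional of order $n$ for the system.

Setting some variables equal to zero gives a system whose complex solutions still have phase at least $\theta(f)$. Hence there is an integer $N\le C/\theta(f)$ such that, for each of these systems, Thm.~\ref{thm:ideal}(i) provides a polynomial $P$ with multipliers of degree at most $N-2$.

Suppose that $n\ge N$. Then $\Lcal(P)=0$ for the full system, so $\Lcal$ vanishes on a monomial of degree at most $N$. Since $\Lcal(1)=1$, there are an index $i$ and a monomial $z^\beta$ of degree less than $N$ with
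\[
\Lcal(z^\beta)>0,\qquad\Lcal(z^\beta z_i)=0.
\]
By~\eqref{eq:functional}, $\Lcal(z^\alpha)=\sum_l\Lcal(z^\alpha z_l)$ in degrees less than $n$, and all terms are nonnegative. Thus $\Lcal$ vanishes on every multiple of $z^\beta z_i$ of degree at most $n$. It follows that $q\mapsto\Lcal(z^\beta q)/\Lcal(z^\beta)$ is a functional of order $n-N$ for the system with $z_i=0$.

If $n>dN$, we can repeat this until no variable is left. Then~\eqref{eq:functional} requires both $\Lcal(1)=1$ and $\Lcal(1)=0$. Hence $n_*(f)\le dN+1$.
\end{proof}

\begin{remark}\label{rem:scope}
(a) The same proof applies to any number of polytopes and to polynomial constraints of any fixed degree, as in \cite[Eq.~(26)]{PLG}. Only the constants change.

(b) The hierarchy with a polarization map is weaker \cite[Eq.~(22)]{PLG}, so the lower bound holds for it as well. The upper bound does not. Let $K_A=[-1,1]$ and $f(a,b)=(a,u)$ with $u\ne0$, and take the inner product as polarization map. There is no complex solution. However, level $n$ only asks for $n$ exchangeable random signs whose pairwise products have mean $-u^2$, and these exist for $n\le u^{-2}$.
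\end{remark}

Since $C$ does not depend on $f$, we obtain an exact criterion for termination.

\begin{corollary}\label{cor:finite}
Let $\mathcal G$ be a family of constraints on fixed polytopes. There is a level $n$ such that $\Omega_n(f)=\varnothing$ for every infeasible $f\in\mathcal G$ if and only if the phase gaps of these $f$ are bounded away from zero.
\end{corollary}

For a semialgebraic family defined over $\mathbb Q$, this criterion is a first-order statement about the real numbers. Termination is therefore decidable.

We now turn to optimization. Let $\Fcal\ne\varnothing$, let $p$ be a separately affine objective, and put $p^*=\min_\Fcal p$. Fix $t_0$ below the minimum of $p$ on $K_A\times K_B$. For $t\ge t_0$, the constraint
\[
f_t\bigl((a,s),b\bigr)=\bigl(f(a,b),\ p(a,b)-t_0-s(t-t_0)\bigr)
\]
on $(K_A\times[0,1])\times K_B$ is feasible exactly when $t\ge p^*$. Define
\[
t_n=\inf\{t\ge t_0:\Omega_n(f_t)\ne\varnothing\},\qquad\tau(\delta)=\inf\{t\ge t_0:\theta(f_t)<\delta\}
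\]
for $n\ge1$ and $\delta>0$. Shrinking $s$ by a constant factor maps $\Omega_n(f_t)$ into $\Omega_n(f_{t'})$ for $t'>t$. Hence $t_n$ can be found by bisection.

\begin{corollary}\label{cor:rate}
For all $n\ge1$,
\[
\tau(C/n)\le t_n\le\tau\bigl(\pi/(4n)\bigr)\le p^*.
\]
Either $t_n=p^*$ for all large $n$, or there is a rational $\omega>0$ with $p^*-\tau(\delta)\asymp\delta^\omega$ as $\delta\to0$ and $p^*-t_n\asymp n^{-\omega}$ as $n\to\infty$.
\end{corollary}

\begin{proof}
The inequalities restate Thm.~\ref{thm:level} for $f_t$. Complex solutions whose phases tend to zero accumulate at feasible pairs, so $\tau(\delta)\to p^*$ as $\delta\to0$. The function $u\mapsto p^*-\tau(\arctan u)$ is semialgebraic and nonnegative. Near $0$ it therefore vanishes or is asymptotic to a positive multiple of $u^\omega$, with $\omega$ rational.
\end{proof}

\begin{example}\label{ex:rate}
Let $K_A=K_B=[-1,1]$, $f(a,b)=a-b$ and $p(a,b)=ab$, so that $p^*=0$. As in Ex.~\ref{ex:sharp}, an element of $\Omega_n(f)$ is a functional on univariate polynomials of degree at most $2n$. Condition (i) identifies it with an exchangeable law of $2n$ signs. Minimizing $p$ over $\Omega_n(f)$ thus gives $-1/(2n-1)$.

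A complex solution of $f_t$ with small phase $\delta$ has $a=b=\zeta$ with $|\Im\zeta|\le\tan\delta$, and $t\ge\Re\zeta^2\ge-\tan^2\delta$. Taking $\zeta$ imaginary and $s=1$ shows that $\tau(\delta)=-\tan^2\delta$. Bisection therefore has error of order $n^{-2}$.
\end{example}

\section{Application to nonnegative matrix rank}\label{sec:rank}
Let $M$ be a column-stochastic $m\times m'$ matrix. Following~\cite{PLG}, let $K_A$ and $K_B$ be the column-stochastic matrices of sizes $m\times k$ and $k\times m'$, and let $f_M(U,V)=UV-M$. This constraint is feasible exactly when the nonnegative rank satisfies $\rank_+M\le k$. Up to scaling, the facet functions are the matrix entries.

A complex factorization $M=UV$ with phases at most $\phi<\pi/4$ and no zero column in $U$ can be rescaled to a complex pair of phase at most $2\phi$. We use this freely. Inequalities and absolute values of matrices are entrywise.

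\begin{theorem}\label{thm:rank}
\leavevmode
\begin{enumerate}
\item[\upshape(i)] Let $k\le3$. For all $m,m'$ there is a level $n$ such that, for every column-stochastic $m\times m'$ matrix $M$,
\[
\Omega_n(f_M)\ne\varnothing\quad\Longleftrightarrow\quad\rank_+M\le k.
\]
\item[\upshape(ii)] For $k\ge4$ and $m=m'=k+8$, there is no such level.
\end{enumerate}
\end{theorem}

The nested rectangles problem is contained in the case $k=3$, $m=m'=4$. We do not determine the least level that solves it.

\subsection{Inner dimension at most three}
A nonnegative matrix of rank at most two has nonnegative rank equal to its rank~\cite{CR}. For $k\le2$, an infeasible $f_M$ therefore has no complex solution at all. For $k=3$ we prove the following proposition. Together with Cor.~\ref{cor:finite}, these facts give Thm.~\ref{thm:rank}(i). For the geometry of real factorizations of inner dimension three, see~\cite{MSvS,KRS}.

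\begin{proposition}\label{prop:three}
There is an absolute constant $\phi_0>0$ with the following property. If a real matrix $M$ has a complex factorization $M=UV$ of inner dimension three with $\ph(U),\ph(V)\le\phi_0$, then $\rank_+M\le3$.
\end{proposition}

\begin{proof}
Suppose that there is a sequence of counterexamples, of any sizes, with phases at most $\phi\to0$. All limits refer to this sequence. We have $M\ge\cos(2\phi)|U||V|\ge0$, so $\rank M=3$. Normalize the columns of $U$ to have sum $1$. Since $M$ is real, $\bar U=UZ$ for a unique $3\times3$ matrix $Z$. It satisfies $Z\bar Z=I$ and $\bar V=\bar ZV$, and its columns have sum $1$.

\step{Step 1: the diagonal entries of $Z$ tend to $1$.}
Let $R=\phi^{-1/2}$ and $s,t\in1+i[-R,R]$. Put
\[
u=\Re(s\,Ue_j),\qquad v\tp=\Re(t\,e_j\tp V).
\]
Entrywise, $u=(1+o(1))|Ue_j|$ and $v\tp=(1+o(1))|e_j\tp V|$, so $0\le uv\tp\le2M$. There are real vectors $x,y$ with $u=Mx$ and $v\tp=y\tp M$. They satisfy $Vx=\frac12(sI+\bar sZ)e_j$ and $y\tp U=\frac12e_j\tp(tI+\bar t\bar Z)$. Hence
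\[
y\tp Mx=1+\tfrac12\Re\bigl(t\bar s\,(Z_{jj}-1)\bigr).
\]
If $y\tp Mx\ge2$, then $M-uv\tp/(y\tp Mx)$ is nonnegative, and it has rank two by Wedderburn's rank-one reduction. This would give $\rank_+M\le3$. Thus $\Re(t\bar s(Z_{jj}-1))<2$ for all such $s,t$. The convex hull of the products $t\bar s$ contains $1\pm iR$ and $1\pm R^2$, and hence the disc of radius $R/2$ about $0$. Therefore $Z_{jj}\to1$.

\step{Step 2: a normal form.}
The spectrum of $Z$ contains $1$ and is invariant under $\lambda\mapsto1/\bar\lambda$. The other two eigenvalues are thus either both of modulus one, or of the form $\varrho e^{i\vartheta},\varrho^{-1}e^{i\vartheta}$. Their sum tends to $2$, so both tend to $1$. In particular, $U_0=\Re U=U(I+Z)/2$ has rank three. With $V_0=\Re V$, there is therefore a real $3\times3$ matrix $X$ such that
\begin{equation}\label{eq:normal}
U=U_0(I+iX),\qquad V=(I-iX)V_0,\qquad M=U_0(I+X^2)V_0.
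\end{equation}
Here $Z=(I+iX)^{-1}(I-iX)$. Hence the eigenvalues of $X$ tend to $0$, and
\[
Z-I=-2(X^2+iX)(I+X^2)^{-1}.
\]
By the Cayley--Hamilton theorem, $X(I+X^2)^{-1}=r_1(X)$ and $X^2(I+X^2)^{-1}=r_2(X)$ for real polynomials of degree at most two with $r_1(\lambda)\to\lambda$ and $r_2(\lambda)\to\lambda^2$ coefficientwise. Step 1 then implies $X_{jj}\to0$ and $(X^2)_{jj}\to0$ for $j=1,2,3$. It follows that $X_{ij}X_{ji}\to0$ for all $i,j$. The two numbers $X_{12}X_{23}X_{31}$ and $X_{21}X_{32}X_{13}$ also tend to $0$: their product does, and so does their sum, because $\det X\to0$.

Thus the spectral radius of $|X|$ tends to $0$, and there are positive vectors $w$ with $|X|w\le o(1)w$. Replacing $(U,V)$ by $(U\diag(w),\diag(w)^{-1}V)$, we may assume that $X\to0$. Next, replacing $(U,V)$ by $(Ue^{i\Theta},e^{-i\Theta}V)$ for a real diagonal $\Theta$ changes $X$ into
\[
(\cos\Theta-X\sin\Theta)^{-1}(\sin\Theta+X\cos\Theta).
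\]
By the implicit function theorem, some $\Theta\to0$ makes the diagonal of this matrix vanish. We may therefore assume that~\eqref{eq:normal} holds with
\begin{equation}\label{eq:small}
X_{jj}=0,\qquad|X_{ij}|\le\varepsilon,\qquad|U_0X|\le\varepsilon U_0,\qquad|XV_0|\le\varepsilon V_0,\qquad\varepsilon\to0.
\end{equation}

\step{Step 3: a nonnegative factorization.}
Consider the hexagon with vertices $s_1,s_2,s_3,t_1,t_2,t_3$ and edges $\{s_i,t_j\}$, $i\ne j$. Direct this edge from $s_i$ to $t_j$ if $X_{ij}\ge0$, and from $t_j$ to $s_i$ otherwise.

If the hexagon becomes a directed cycle, then $X_{12},X_{23},X_{31}$ have one sign and $X_{21},X_{32},X_{13}$ have the other. For distinct $i,j,l$ we get $(X^2)_{ij}=X_{il}X_{lj}\ge0$. Hence $I+X^2\ge0$, and~\eqref{eq:normal} gives $\rank_+M\le3$.

Otherwise the orientation is acyclic. We can then give the vertices values in $\{0,\dots,5\}$ such that $(s_i-t_j)X_{ij}\ge|X_{ij}|$. Put $Y=\diag(s)X$ and $W=U_0(I+|X|)$. By~\eqref{eq:small},
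\[
(I-Y)V_0\ge0,\qquad U_0(I+Y)\ge U_0+U_0|X|+U_0X\diag(t)\ge\tfrac12W.
\]
Let $u_1,u_2,u_3$ be the columns of $U_0$. For distinct $i,j,l$,
\[
|X_{il}|u_i+|X_{jl}|u_j\le|X_{il}u_i+X_{jl}u_j|+2|X_{jl}|u_j\le\varepsilon u_l+2\varepsilon u_j.
\]
Multiplying by $|X_{lj}|$ and summing over $l\ne j$ gives $U_0|X|^2\le\varepsilon U_0|X|+4\varepsilon^2U_0$. By induction, $U_0|X|^\nu\le(3\varepsilon)^{\nu-1}W$ for all $\nu\ge1$. Since $|Y|\le5|X|$, it follows that
\[
U_0(I+X^2)(I-Y)^{-1}=U_0(I+Y)+U_0(X^2+Y^2)(I-Y)^{-1}\ge\bigl(\tfrac12-C\varepsilon\bigr)W\ge0.
\]
The product of this matrix with $(I-Y)V_0$ is $M$. Again $\rank_+M\le3$, a contradiction.
\end{proof}

\subsection{Inner dimension at least four}
In dimension four, the negative entries of $X^2$ in~\eqref{eq:normal} cannot always be absorbed. Take indices modulo $4$ and put
\[
X=\begin{pmatrix}0&1&-2&1\\1&0&1&-2\\-2&1&0&1\\1&-2&1&0\end{pmatrix},\qquad
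\begin{aligned}
\ell_j^+&=(e_{j+1}+2e_{j+2}+3e_{j+3})\tp,\\
\ell_j^-&=(3e_{j+1}+2e_{j+2}+e_{j+3})\tp.
\end{aligned}
\]
Let $J$ be the $4\times4$ matrix of ones. Let $U_0$ be the $12\times4$ matrix formed by the eight rows $\ell_j^\pm$ and the four rows of $I+\delta J$. Define
\[
M_\varepsilon=U_0(I+\varepsilon X^2)U_0\tp.
\]
For fixed $\delta>0$ and small $\varepsilon>0$, this matrix has positive entries and rank four. We scale its columns to sum to $1$ when forming $f_{M_\varepsilon}$; this changes neither phases nor nonnegative rank.

\begin{proposition}\label{prop:four}
Let $k=4$ and fix a sufficiently small $\delta>0$. As $\varepsilon\to0^+$, we have $\theta(f_{M_\varepsilon})\asymp\varepsilon^{1/2}$. Hence $\rank_+M_\varepsilon>4$ and $n_*(f_{M_\varepsilon})\asymp\varepsilon^{-1/2}$.
\end{proposition}

\begin{proof}
Since $\ell_j^\pm Xe_j=0$, the zero entries of $U_0$ remain zero in $U_0(I\pm i\sqrt\varepsilon X)$. The factorization with $U=U_0(I+i\sqrt\varepsilon X)$ and $V=(I-i\sqrt\varepsilon X)U_0\tp$ therefore has phases at most $C(\delta)\sqrt\varepsilon$.

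Conversely, let $M_\varepsilon=UV$ have inner dimension four and phases at most $\phi$. We may assume that $\varepsilon,\phi\le\delta$. The constants below are absolute. Since the rank is four, $U=U_0G$ and $V=HU_0\tp$ with $GH=I+\varepsilon X^2$.

The submatrices $G'=(I+\delta J)G$ of $U$ and $H'=H(I+\delta J)$ of $V$ have small phases and product $I+O(\delta)$. Hence $|G'||H'|=I+O(\delta)$. Each of the four rank-one terms of this product has off-diagonal entries $O(\delta)$. If such a term has a diagonal entry of size at least $1/5$, all its other entries are thus $O(\delta)$. Every diagonal position needs a term of this kind. After a permutation and a positive rescaling, we get $G=I+O(\delta)$ and $\Im G=O(\phi)$. Dividing the columns of $G$ by their diagonal entries, and rescaling $H$ accordingly, we may assume that
\[
G=I+Y,\qquad Y_{jj}=0,\qquad Y=O(\delta),\qquad\Im Y=O(\phi),
\]
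with all phases still $O(\phi)$. Put $\varrho=\varepsilon+\|Y\|^2$. Then $H=I-Y+Y^2+\varepsilon X^2+O(\delta\varrho)$.

Consider the sixteen entries $\ell_j^\pm Ge_j$ of $U$ and $\ell_j^\pm H\tp e_j$ of $V$. Let $\sigma$ denote the sum of the off-diagonal entries of a matrix. The sixteen entries add up to
\begin{equation}\label{eq:stress}
4\sigma(G+H)=4\sigma(Y^2+\varepsilon X^2)+O(\delta\varrho)=O(\varrho).
\end{equation}
As their phases are small, each of them is $O(\varrho)$. Thus $\ell_j^\pm Ye_j$ and $\ell_j^\pm Y\tp e_j$ are $O(\varrho)$. If these linear forms vanish on a matrix with zero diagonal, then each of its columns and rows is proportional to the corresponding one of $X$, so it is a multiple of $X$. Hence $Y=tX+O(\varrho)$ for some complex $t=O(\delta)$, and $\varrho\asymp\varepsilon+|t|^2$.

Since $\sigma(X^2)=-24$, the sum~\eqref{eq:stress} equals $-96(t^2+\varepsilon)+O(\delta\varrho)$. Its real part is nonnegative, so
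\[
2(\Im t)^2\ge(1-C\delta)(\varepsilon+|t|^2).
\]
Finally, $\Im Y_{21}=\Im t+O(\varrho)$ and $\varrho\le C\sqrt\delta\,(\varepsilon+|t|^2)^{1/2}$. For small $\delta$ this gives $C\phi\ge|\Im Y_{21}|\ge\sqrt\varepsilon/4$. The statement about $n_*$ follows from Thm.~\ref{thm:level}.
\end{proof}

For $k\ge4$, the block-diagonal matrix $M_\varepsilon\oplus I_{k-4}$ has order $k+8$. Its nonnegative rank exceeds $k$, because every nonnegative rank-one term is supported in a single block. It also has a complex factorization of inner dimension $k$ with phases $O(\sqrt\varepsilon)$. Prop.~\ref{prop:lower} now gives Thm.~\ref{thm:rank}(ii).

\end{document}
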